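# What Floating-Point Addition Can Compute: Saturation, Rounding Modes, and Cost in P3109 Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms such as `FastTwoSum` and `ExtractScalar` consist of additions and subtractions with no branches. The IEEE P3109 draft standard changes the arithmetic beneath them by introducing saturation, round-to-odd, and stochastic rounding. This paper determines which functions such programs can compute.

With saturation, programs with constants compute every function on the finite values of every P3109 format, however each operation is faithfully rounded. Without constants, in a signed format, they compute exactly the functions that satisfy a gcd condition and a sign condition.

With unbounded exponents, which model programs whose length does not depend on the exponent width, the rounding mode matters. For constant-free programs and precision at least three, we characterize the computable functions in every mode. There are four strictly increasing classes: ideal stochastic rounding; round-to-nearest and stochastic rounding with finitely many random bits; round-toward-zero and round-to-odd; round-up and round-down. In the last three classes, the shortest program length is polynomially related to the Boolean circuit size of a finite restriction of the function. The polynomials also involve the precision, the number of inputs, and the number of random bits.

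## 1 Introduction

Floating-point addition is not linear, and error-free transformations put its nonlinearity to use. Three operations recover a rounding error [4] or split a number at a chosen bit [14]. Chang, Park, Lim, and Nagarakatte [2] formalized these two algorithms for P3109. They found that saturation gives `FastTwoSum` a new ability, the exact computation of the overflow error, while one-bit precision costs `ExtractScalar` one of its guarantees. For classical arithmetic, Kornerup, Lefèvre, Louvet, and Muller [8] proved that no branch-free sequence of round-to-nearest additions correctly rounds a sum of three numbers when exponents are unbounded.

Each of these results concerns one algorithm or one function. They leave open what addition can compute in general, how much saturation contributes, and whether one rounding mode can do something that another cannot.

**Results.** We answer these questions with necessary and sufficient conditions. The table describes constant-free programs in precision $P$.

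| Arithmetic | Rounding | Computable functions |
|---|---|---|
| Saturating, signed, any $P$ | Any mode | Those satisfying a gcd condition and a sign condition |
| Unbounded exponents | Ideal stochastic | $0$ and $\pm2^kx_i$ with $k\ge0$ |
| Unbounded, $P\ge3$ | Nearest; stochastic with finitely many bits | Admissible, odd, and local |
| Unbounded, $P\ge3$ | Toward zero; to odd | Admissible, odd, and tame |
| Unbounded, $P\ge3$ | Up; down | Admissible and tame |

A function is admissible if it commutes with doubling and preserves integers. Informally, it is tame if its output follows the scale of one group of inputs when the groups are far apart. It is local if, in addition, small inputs cannot disturb a much larger output, and a small output cannot depend on the overall sign of much larger inputs. Section 3 gives the definitions.

Saturation has a large effect. Without it, a program whose answer is certain under ideal stochastic rounding can only shift an input. With saturation and constants, such a program can compute anything (Section 4).

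Finitely many random bits also behave very differently from ideal stochastic rounding. For $P\ge3$, additions with $N$ random bits emulate a round-to-nearest addition with certainty, in a number of operations polynomial in $P$ and $N$, without using saturation (Section 5).

## 2 Background

**Formats.** Let $\mathbb F=\{m2^e: m,e\in\mathbb Z,\ |m|<2^P\}$. For $x\ne0$, put $e(x)=\lfloor\log_2|x|\rfloor$, $\operatorname{ufp}(x)=2^{e(x)}$, and $\operatorname{ulp}(x)=2^{e(x)-P+1}$. Both gaps adjacent to a nonzero $x\in\mathbb F$ are at least $2^{-P}|x|$.

The finite values of a signed P3109 format are
$$\mathcal V=\mathbb F\cap\omega\mathbb Z\cap[-M,M],$$
where the power of two $\omega$ is the smallest positive value and $M$ is the largest. An unsigned format keeps the nonnegative part. Let $R$ be the bit length of $M/\omega$. For a $W$-bit exponent field, $R=2^W+P-O(1)$.

*Saturating* arithmetic rounds and then clamps to the finite range, as in the `SatFinite` mode [2, 6]. *Unbounded* arithmetic rounds to $\mathbb F$. Sums of multiples of $\omega$ are unaffected by underflow. Infinities and NaN play no role in this paper.

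**Rounding modes.** A mode assigns to each real $r$ a nonempty set of permitted results within $\{\mathrm{RD}(r),\mathrm{RU}(r)\}$. The deterministic modes are nearest with ties to even (RNE) or away (RNA), toward zero (RZ), to odd (RO), up (RU), and down (RD). For $P=1$, parity refers to the exponent [2].

The mode FR permits both neighbors. Its executions are exactly those of positive probability under ideal, unbiased stochastic rounding.

The three stochastic modes with $N\ge1$ random bits are defined as follows [5]. Let $\delta=(|r|-\mathrm{RD}(|r|))/\operatorname{ulp}(r)$, and draw $u\in\{0,\dots,2^N-1\}$. The modes round away from zero when, respectively,
$$2^N\delta+u,\qquad 2^N\delta+u+\tfrac12,\qquad \operatorname{round}(2^N\delta)+u$$
is at least $2^N$. Every outcome for some $u$ is permitted.

We call these three modes, RNE, and RNA *absorbing*, and set $N=0$ for deterministic modes. The definitions give two properties of absorbing modes.

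- **(A1)** The execution that always uses RNE, or the one that always uses RNA, is permitted.
- **(A2)** If $\delta<2^{-N-1}$, the result is rounded toward zero.

We call RZ, RO, RU, and RD *sensitive*. Write $\oplus,\ominus$ for the rounded operations. For $P\ge2$, sensitive modes have the following property.

- **(S)** If $p$ is a signed power of two and $z\ne0$, then $p\oplus z\ne p$ or $p\ominus z\ne p$.

For RO this holds because $p$ has an even significand. For the other modes, take the sum that lies on the side of $p$ toward which the mode rounds.

**Elementary facts.** Rounding never crosses a representable number. Hence $|a\oplus b|\le2\max(|a|,|b|)$, and in signed arithmetic $a\oplus b$ has the sign of $a+b$. Multiples of $2^k$ are closed under $\oplus$ and $\ominus$, provided in the saturating case that $M$ is one of them.

Doubling is exact unless it saturates. Inside a program, $2^kx$ denotes $k$ doublings. The difference $a-c$ is exact when $c\le a\le2c$ (Sterbenz's lemma). If $p$ is a signed power of two, $m\in\mathbb Z$, and $mp$ is representable, then Horner's rule on the bits of $m$ produces $mp$ exactly.

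## 3 The Framework

**Definition 1 (Addition Program).** A *program* is a sequence of operations $\oplus$ and $\ominus$ on inputs and earlier results, with one value designated as the output. It uses no constants unless we say so. It *computes* $f$ if every permitted execution on every input $x$ returns $f(x)$.

A function with several outputs can be treated one output at a time. A program that is correct under FR is correct under every mode, even if the mode changes between operations.

### 3.1 Range-Independent Programs

Unbounded arithmetic describes the programs whose length does not grow with $W$.

**Lemma 2 (Range Independence).** Fix $P\ge3$ and a mode. A function $f:\mathbb F^n\to\mathbb F$ is computable in unbounded arithmetic if and only if there is a $T$ with the following property. In every signed format of precision $P$, some program of length at most $T$ computes $f$ on the inputs with $\max_i|x_i|\le2^{-T}M$.

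*Proof.* No operation saturates on such inputs, so the two arithmetics have the same executions. This proves the forward direction. Conversely, there are finitely many programs of length at most $T$, so one of them serves infinitely many widths. Every $x\in\mathbb F^n$ is an allowed input for all large widths. ∎

### 3.2 Local and Tame Functions

Fix an integer $G\ge1$. Sort the nonzero entries of $x\in\mathbb F^n$ by exponent, and cut wherever consecutive exponents differ by at least $G$. This writes $x=x^1+\dots+x^r$ as a sum of vectors with disjoint supports, largest first. We call them the *clusters* of $x$. The *prefixes* are $h_j=x^1+\dots+x^j$.

**Definition 3 (Function Classes).** A function $f:\mathbb F^n\to\mathbb F$ is

- *admissible* if $f(2x)=2f(x)$ and $f$ maps integer vectors to integers;
- *odd* if $f(-x)=-f(x)$;
- *$G$-tame* if every $x\ne0$ has an index $j$ such that $f(\sum_i2^{k_i}x^i)=2^{k_j}f(x)$ for all integers $k_1\ge\dots\ge k_r$;
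- *$G$-local* if the following holds whenever $x=h+\ell$ and $h$ is a prefix of $x$. If $f(h)\ne0$, then $f(x)=f(h)$. If $f(h)=0$, then $f(\pm2^kh+\ell)=f(x)$ for all $k\ge0$.

It is *tame* or *local* if it is so for some $G$.

If $f$ is admissible and all entries of $x$ are multiples of $2^k$, then so is $f(x)$.

The *deciding cluster* of $x$ is the first $j$ with $f(h_j)\ne0$, if there is one.

**Lemma 4 (Stretching).** Let $f$ be admissible, odd, and $G$-local. Let $\tilde x$ have clusters $\tilde x^i$ and prefixes $\tilde h_i$. Let $x=\sum_i\lambda_i\tilde x^i$, where the $\lambda_i$ are signed powers of two of nonincreasing magnitude. If $\tilde x$ has deciding cluster $j$, then so does $x$, and $f(x)=\lambda_jf(\tilde h_j)$. Otherwise $x$ has no deciding cluster and $f(x)=0$. In particular, $f$ is $G$-tame.

*Proof.* We show by induction that $f(h_i)=\lambda_if(\tilde h_i)$ as long as $f(\tilde h_l)=0$ for all $l<i$. For $l\le i$, put
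$$y_l=h_l/\lambda_l+\tilde x^{l+1}+\dots+\tilde x^i .$$
For $l<i$, the vector $y_{l+1}$ arises from $y_l$ by multiplying the prefix $h_l/\lambda_l$ by $\lambda_l/\lambda_{l+1}$. By induction, $f$ vanishes on that prefix. Locality gives $f(y_{l+1})=f(y_l)$, so $f(\tilde h_i)=f(y_1)=f(y_i)=f(h_i)/\lambda_i$.

At the deciding cluster, locality also gives $f(x)=f(h_j)$. ∎

## 4 Analysis of Saturating Addition

In this section we measure all values in units of $\omega$, so $\mathcal V\subset\mathbb Z$. Clamping is the same in every rounding mode, and it can replace branches.

**Lemma 5 (Branch Elimination).** In a signed format, suppose $\mu=\sigma M$ is available, with $\sigma=\pm1$. Represent false by $0$ and true by $\mu$. Under FR:

- (a) a Boolean gate costs $O(1)$ operations;
- (b) choosing one of two values according to a bit costs $O(1)$ operations;
- (c) the bit $[\sigma z>0]$ costs $R+2$ operations, and only $s+2$ if $z$ is known to be zero or at least $2^{-s}M$ in magnitude.

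*Proof.* (a) Negation is $\mu\ominus b$, and disjunction is $b\oplus b'$.

(b) Consider $((v\oplus b)\oplus b)\ominus b$. For $b=0$ it equals $v$. For $b=\mu$, the first sum is zero or has sign $\sigma$. The second sum is then $\mu$, and the result is $0$. Apply this to the two values with complementary bits and add the results.

(c) Doubling $z$ the stated number of times, $R$ or $s$, gives $t=M\operatorname{sgn}z$. The required bit is $(t\ominus\mu)\oplus\mu$. ∎

**Theorem 6 (Completeness).** Let $\mathcal V$ belong to any signed or unsigned format. Let $f:\mathcal V^n\to\mathcal V$ be any function, given by a Boolean circuit of size $C$ on the encodings. Then a saturating program with constants computes $f$ under FR in
$$O\big(C+n(R+P^2)\big)$$
operations.

In a signed format, under FR or an absorbing mode, the function $M\operatorname{sgn}x$ requires at least $(R-1)/(P+3)$ operations, even with constants.

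*Proof.* Take $\mu=M$. In an unsigned format, parts (a) and (b) of Lemma 5 still hold, and doubling $a\ominus c$ gives the bit $[a>c]$ directly.

To read an input, find its sign and its magnitude $a$ in $O(R)$ operations. Let $H=2^{R-1}$. For the powers of two $s\le R-1$, in decreasing order, replace $a$ by $2^sa$ if $a<2^{-s}H$. The difference tested is zero or at least $2^{-s-P}H$ in magnitude, so this step costs $O(s+P)$. The outcomes spell out the total shift.

Now $a=0$ or $a\ge H/2$. At most $P+1$ trial subtractions of $H,H/2,\dots$ read the bits of $a$, at cost $O(P)$ each. Converting this information to the encoding takes $O((P+W)^2)$ gates. The total per input is $O(R+P^2)$.

Simulate the circuit. Build the integer significand of the result from the constant $1$ by Horner's rule. Then apply conditional shifts by $1,2,4,\dots$ places and a conditional negation. This also costs $O(R+P^2)$.

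For the lower bound, compare the round-to-nearest executions on $x=0$ and $x=1$. We claim that a value that differs between them after $t$ operations has magnitude at most $2^{(P+3)t}$ in both.

Suppose an operand differs and $\beta$ is the bound for earlier values. If the other operand also differs, or has magnitude at most $2^{P+2}\beta$, both results are at most $2^{P+3}\beta$. Otherwise the other operand absorbs the first in both executions, and the results agree. This proves the claim. The outputs are $0$ and $M$, so a program of length $T$ has $2^{R-1}\le M\le2^{(P+3)T}$. ∎

Theorem 6 covers, for example, correctly rounded multiplication and the exponential, on an adder that only rounds stochastically.

The classical error-free transformations use no constants, and in that case two obstructions remain. For $x\ne0$, let $d(x)=\gcd(x_1,\dots,x_n,M)$. We call a positive divisor $d$ of $M$

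- *exact* if all its multiples in $[-M,M]$ belong to $\mathcal V$;
- *closed* if, for all $a,b\in\mathcal V\cap d\mathbb Z$, some permitted result of $a\oplus b$ lies in $d\mathbb Z$.

Put $g(x)=d(x)$ if $d(x)$ is closed. Otherwise let $g(x)$ be the largest power of two dividing $d(x)$.

**Theorem 7 (Constant-Free Saturating Programs).** Consider any signed format and any mode of Section 2. A function $f:\mathcal V^n\to\mathcal V$ is computable if and only if $f(0)=0$ and, for every $x\ne0$:

- (i) $g(x)$ divides $f(x)$;
- (ii) $f(-x)=-f(x)$. Under RU and RD this is required only when $d(x)$ is exact.

For $P\ne2$, a divisor of $M$ is closed exactly when it is exact or a power of two.

*Proof.* **Necessity.** Exact divisors and powers of two dividing $M$ are closed. Thus $g(x)$ is always closed, and some execution stays in $g(x)\mathbb Z$. This gives (i).

Every mode other than RU and RD permits a deterministic rounding that commutes with negation. If $d(x)$ is exact, no mode does anything but clamp. This gives (ii).

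**Sufficiency.** On $x=0$ every program returns $0$, so let $x\ne0$. Compute $t_i=M\operatorname{sgn}x_i$ by doubling. Start from $\mu=0$ and set $\mu\leftarrow t_i\oplus(t_i\oplus\mu)$ for $i=n,\dots,1$. Then $\mu=\sigma M$, where $\sigma$ is the sign of the first nonzero input.

It now suffices to give a finite decision tree that adds, subtracts, and branches on signs of the form $\operatorname{sgn}(\sigma z)$. By Lemma 5, a program can evaluate all nodes of the tree and select the leaf that is reached. The tree has four steps.

*Step 1: Euclid's algorithm.* We describe this step for the values multiplied by $\sigma$, made positive by negation where necessary. Let $a\ge c>0$. We have $a\ominus c\ge c$ exactly when $a\ge2c$, because otherwise the difference is exact. So the tree finds $s$ with $2^sc\le a<2^{s+1}c$ and replaces $a$ by the exact difference $a-2^sc$.

Repeating this computes a gcd, and the outcomes of the tests determine the ratio of the two starting values. Running it against $\mu$ identifies the number $\sigma z$ for any available value $z$. The tree therefore learns $\sigma x$ and $d=d(x)$, and it holds the value $\sigma d$.

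*Step 2: Multiples.* From $\sigma c$ with $c>0$, the tree can build $\sigma kc$ for any $kc\in\mathcal V$. Indeed, write $k\ne0$ as $\pm2^sk'$ with $k'>0$ odd. The product of $k'$ and the odd part of $c$ is below $2^P$. Hence $c,2c,\dots,k'c$ are all representable. Doubling and negation finish the construction.

*Step 3: Obtaining $\sigma g(x)$.* Write $d=o2^e$ with $o$ odd, so $o<2^P$. Suppose $d$ is not exact, and let $kd<M$ be its least positive unrepresentable multiple. Then $k\ge3$ is odd and $(k-2)o<2^P$, so $ko<3\cdot2^P$.

The gap around the odd integer $ko$ is therefore $2$ or $4$. Any rounding of $\sigma(k-1)d+\sigma d$ errs by $2^e$ or $3\cdot2^e$, and its gcd with $d$ is $2^e$ or $3\cdot2^e$. If $o=3$ and $P\ge3$, then $ko<2^P+6<2^{P+1}$, so the error is $2^e$. Since $o=1$ when $P=1$, this proves the last statement of the theorem.

Now suppose $d$ is not closed. Then neither $d$ nor any divisor of $d$ is exact. For $P\ge3$, at most two of the roundings just described produce $\sigma2^e$.

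For $P\le2$ we must have $o=3$. Choose $a,b$ witnessing that $d$ is not closed, and compute both $\sigma a\oplus\sigma b$ and $(-\sigma a)\oplus(-\sigma b)$. One of the results is not a multiple of $d$, so Step 1 again produces $\sigma2^e$.

*Step 4: Output.* If (ii) applies at $x$, then $f(x)=\sigma f(\sigma x)$, which Step 2 builds by (i). Otherwise the mode is RU or RD and $d$ is not exact. The sum $\sigma(k-1)d\oplus\sigma d$ is then rounded away from zero for exactly one value of $\sigma$. The tree thus learns $\sigma$, hence $x$, and builds $f(x)$. ∎

Precision two is a real exception to the last statement. Under RO, if $3$ divides $M$, then zero and the values $\pm3\cdot2^k$ form a set closed under addition.

## 5 Analysis of Range-Independent Addition

Arithmetic in this section is unbounded.

**Theorem 8 (Ideal Stochastic Rounding).** For every $P$, the functions computable under FR are $0$ and $\pm2^kx_i$ with $k\ge0$.

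*Proof.* Run the program with ideal stochastic rounding. Conditional on the past, each operation has its exact result as its expectation, as in [3]. The expected output is thus an integer linear form in $x$. Since the output is always $f(x)$, the function $f$ equals this form.

If two coefficients were nonzero, two widely separated powers of two would give a value outside $\mathbb F$. If a coefficient had an odd factor above $1$, the input $2^P-1$ would do the same. The remaining forms are computed by doubling and negation. ∎

For an admissible $f$, put $B=P+nG$. Let $C_G(f)$ be the size of a smallest Boolean circuit that computes $f$ on the integer vectors in $\mathbb F^n$ with entries of magnitude below $2^B$. Numbers are written in sign-and-magnitude binary. The size counts input and output bits, so $C_G(f)\ge nB$.

**Theorem 9 (Classification and Cost).** Let $P\ge3$. A function $f:\mathbb F^n\to\mathbb F$ is computable

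- (a) under an absorbing mode if and only if it is admissible, odd, and local;
- (b) under RZ or RO if and only if it is admissible, odd, and tame;
- (c) under RU or RD if and only if it is admissible and tame.

If the condition holds with parameter $G$, then $(C_G(f)+N)^{O(1)}$ operations suffice. If $T$ operations suffice, then the condition holds with $G=(P+1)(T+1)$, and $C_G(f)\le(T+n+P)^{O(1)}$. The exponents are absolute constants.

Sections 5.1 to 5.4 prove the theorem.

### 5.1 Necessity

By (A1), we may assume that the mode is deterministic. Each operation commutes with doubling and preserves integers. Except under RU and RD, it also commutes with negation. On integers below $2^B$, all values are integers below $2^{B+T}$, which gives the bound on $C_G(f)$. Put $G=(P+1)(T+1)$.

**Tameness.** Let the exponents in cluster $i$ range from $\alpha_i$ up to $\beta_i$. We claim that each nonzero value available after $t$ operations has a label $i$ such that

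- it is a multiple of $2^{\alpha_i-P(t+1)}$ of magnitude at most $2^{\beta_i+t+1}$;
- it is multiplied by $2^{k_i}$ when $x$ is replaced by $\sum_l2^{k_l}x^l$ with $k_1\ge\dots\ge k_r$.

We also claim that zero values remain zero under this replacement.

The claims hold for the inputs. They are preserved when an operand is zero or the two labels agree. Otherwise, let operation $t$ combine $a$, with label $i$, and $b$, with a later label. Both gaps at $a$ are at least $2^{\alpha_i-P(t+1)}$, whereas $|b|\le2^{\alpha_i-G+t}$ is smaller.

The result is therefore $\pm a$ or one of its neighbors, and the choice depends only on $a$ and the sign of $b$. The replacement can only make $b$ smaller relative to $a$. So the result has label $i$. The label of the output is the required index $j$.

**Locality.** Assume round-to-nearest, and let $x=h+\ell$ with $h$ a prefix. Let $\lambda$ range over $\pm2^k$ with $k\ge0$. We claim that each value $v$ available after $t$ operations is of one of two kinds:

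1. $v(h)\ne0$ and $v(\lambda h+\ell)=\lambda v(h)$;
2. $v(h)=0$, and $v(\lambda h+\ell)$ is independent of $\lambda$ and at most $2^t\max_i|\ell_i|$ in magnitude.

Only operands of different kinds need an argument. Let $\alpha$ be the least exponent in $h$. An operand of the first kind is at least $2^{\alpha-P+1}$ in magnitude. An operand of the second kind is below $2^{\alpha-G+T}\le2^{\alpha-2P}$. This is at most half a gap at the first operand, so the second is absorbed. The claim for the output is $G$-locality.

### 5.2 Reading the Inputs

The constructions convert the inputs to bits without using any constants. We first need a way to erase a value.

**Lemma 10 (Mask).** In every absorbing or sensitive mode, there is a program of length $O(P+N)$ such that $\operatorname{Mask}(v,0)=v$, and $\operatorname{Mask}(v,z)=0$ whenever $|v|\le|z|$.

*Proof.* Put $Z=2^{P+N+2}z$ and $Z'=2^{P+N+2}Z$. Except under RO, use
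$$t=(Z\oplus v)\ominus Z,\qquad \operatorname{Mask}(v,z)=Z'\ominus(Z'\ominus t).$$
This returns $v$ when $z=0$.

Let $z\ne0$ and $|v|\le|z|$. Then $|v|<2^{-N-2}\operatorname{ulp}(Z)$, so $Z\oplus v$ is $Z$ or a neighbor. Hence $|t|\le|Z|<2^{-N-2}\operatorname{ulp}(Z')$.

Under RZ or an absorbing mode, (A2) holds, so $t$ is zero or opposite in sign to $Z$. A second use of (A2) gives $Z'\ominus t=Z'$. Under RU we have $t\ge0$, so $Z'-t$ rounds up to $Z'$. The case of RD is symmetric.

Under RO, put $w=Z\oplus v$ and return $(w\oplus v)\ominus w$. This is $v$ if $z=0$, and it is $0$ if $v=0$. If $0<|v|\le|z|$, then $w$ has an odd significand, so $w\oplus v=w$. ∎

Given a signed power of two $\lambda$, we can represent false by $0$ and true by $\lambda$. Then $\lambda\ominus b$ is negation, and $\operatorname{Mask}(b,b')$ is "$b$ and not $b'$". Boolean circuits therefore run *with unit $\lambda$* at cost $O(P+N)$ per gate.

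**Lemma 11 (Pieces).** In $O(P(P+N))$ operations, one can write $x\in\mathbb F$ as an exact sum of $P$ *pieces*. Each piece is zero or a signed power of two with magnitude between $\operatorname{ulp}(x)$ and $2\operatorname{ufp}(x)$. If $x\ne0$, the first piece has magnitude $\operatorname{ufp}(x)$ or $2\operatorname{ufp}(x)$.

*Proof.* We adapt the `NextPowerTwo` idea of [14]. If $x=0$, all computed values are zero. Otherwise, let $U=\operatorname{sgn}(x)\operatorname{ufp}(x)$ and $y=2^{P-1}x=mU$, and put $\varphi(x)=(y\oplus x)\ominus y$.

If $x=U$, the sum is exact and $\varphi(x)=x$. Otherwise $(y+x)/U$ lies in $(m+1,m+2)$. Thus $\varphi(x)\in\{U,2U\}$, except that $3U$ is possible when $m=2^P-1$.

In that exceptional case, $b=y\ominus(y\ominus x)$ lies in $\{U,2U\}$. Also $\varphi(3U)\in\{2U,4U\}$. Both statements use $P\ge3$.

Put $a=\varphi(x)$ and $z=4(\varphi(a)\ominus a)$. Then $z=\pm4U$ if $a=3U$, and $z=0$ otherwise. Hence
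$$\operatorname{Head}(x)=\operatorname{Mask}(a,z)\oplus\big(b\ominus\operatorname{Mask}(b,z)\big)$$
lies in $\{U,2U\}$, and it equals $x$ when $x=U$.

The difference $x-\operatorname{Head}(x)$ is exact. It is a multiple of $\operatorname{ulp}(x)$ of magnitude below $\operatorname{ufp}(x)$. After $P$ repetitions the remainder is zero. ∎

Under stochastic rounding the pieces may vary between executions. We compute them once and share them throughout the program.

**Lemma 12 (Finite Model).** Let $L=B+P+1$. There are polynomially many *queries*, each a program of length $O(L)$ in at most two pieces of the inputs. Given which queries vanish, a polynomial-size Boolean circuit determines:

- (a) the order of the pieces by magnitude, and the ratio of any two nonzero pieces within a factor $2^L$ of each other;
- (b) an integer vector $\tilde x\in\mathbb F^n$, the *model*, with entries below $2^{B-1}$ and clusters satisfying $x^i=\lambda_i\tilde x^i$, where the $\lambda_i$ are signed powers of two of nonincreasing magnitude;
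- (c) for each nonzero piece $p$ in cluster $i$, the integer $p/\lambda_i$, whose magnitude is at most $2^B$.

Under RZ and RO the $\lambda_i$ have a common sign. Under RU and RD they are positive. Each query is zero or at least as large in magnitude as the smallest nonzero piece that it uses.

*Proof.* The last statement holds because multiples of a power of two are closed under the operations.

Query each piece. For each ordered pair $p,q$, query $2^sq\ominus p$ and $2^sq\oplus p$ for $0\le s\le L$. This finds the ratios in (a).

Next compute $w=p\oplus q$ and $w=p\ominus q$ once each. For both, query $2^Pw\ominus cp$ with $c\in\{2^P-1,\,2^P,\,2^P+2\}$. These queries compare $w$ with $p$ and its two neighbors. For nonzero pieces with $|p|>2^L|q|$, exactly one of the three vanishes. If $|q|>2^L|p|$, none does. This completes (a).

Suppose the mode is sensitive and $|p|>2^L|q|>0$. By (S), one of the two values $w$ differs from $p$, and the side on which it lies reveals the sign of $q/p$. Under RU the movement is always upward, and under RD always downward. In these two modes, the same queries on the pair $(2^{L+1}p,p)$ reveal the sign of $p$ itself.

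The circuit now knows the ratio of each nonzero entry to its first piece. For two nonzero entries, it knows either their ratio, or which is larger and that their exponents differ by at least $G$. So it knows the clusters, and it knows each cluster up to a signed power of two.

It places the least exponent at $P-1$ and makes each gap between clusters exactly $G$. It respects all the sign information that it has. The resulting entries are integers below $2^{P+(n-1)G}\le2^{B-1}$. This gives (b) and (c), and every step takes polynomial time. ∎

### 5.3 Sufficiency for Sensitive Modes

**Eliminating branches.** Given arbitrary $v$ and $z$, put $p=\operatorname{Head}(v)$ and $s_\pm=(p\oplus(\pm z))\ominus p$. Each $s_\pm$ is zero or at least $2^{-P}|p|$ in magnitude, and $|v|\le2|p|$. By (S),
$$\operatorname{Sel}(v,z)=\operatorname{Mask}\big(\operatorname{Mask}(v,2^{P+1}s_+),\,2^{P+1}s_-\big)$$
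equals $v$ if $z=0$ and equals $0$ otherwise.

The expression $\operatorname{Sel}(v,z)\oplus(v'\ominus\operatorname{Sel}(v',z))$ then implements "if $z=0$ then $v$ else $v'$" in $O(P)$ operations. We may therefore use conditional assignments freely.

**Evaluating the model.** Let $x\ne0$. Take the first nonzero piece as the unit, convert the queries to bits with $\operatorname{Sel}$, and compute $\tilde x$ and $f(\tilde x)$. If $f(\tilde x)=0$, then $f(x)=0$.

Otherwise let $j$ be the index that tameness assigns to $\tilde x$. Doubling the first $i$ clusters doubles $f$ exactly when $i\ge j$. So at most $n$ further evaluations find $j$.

Tameness, together with oddness under RZ and RO, gives $f(x)=\lambda_jf(\tilde x)$. Choose a nonzero piece $p$ of cluster $j$. By Lemma 12(c), the circuit knows $f(x)/p$. This ratio is a multiple of $2^{-B}$ of magnitude below $2^{C_G(f)}$.

**Building the output.** Let $q$ be a nonzero piece of least magnitude among all the inputs. By admissibility, $f(x)/q$ is an integer. If $|p|\le2^L|q|$, the circuit knows this integer, and Horner's rule builds $f(x)$ from $q$.

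Otherwise we use $q$ to scale $p$ down. Choose $p_0=\pm p$, negative under RU and positive under RD. Choose $q_0=\pm q$ of the opposite sign. Lemma 12 supplies the sign information needed for both choices. As long as $|q_0|<2^{-P}|p_0|$, all four modes give
$$p_0\ominus(p_0\oplus q_0)=2^{-P}p_0 .$$
Since $|q|<2^{-L}|p|$, this step can be repeated $\lceil B/P\rceil$ times. Then $f(x)$ is a known integer multiple of the result, and Horner's rule applies. The total length is polynomial in $C_G(f)$.

### 5.4 Sufficiency for Absorbing Modes

Here $\operatorname{Sel}$ cannot exist, because it is not local. We instead run one copy of the circuit for each of the $nP$ pieces, with that piece as the unit. Each copy sees only the inputs that are not too far below its unit.

Suppose $x$ has deciding cluster $j$. Among the nonzero pieces of least magnitude in that cluster, call the first one *distinguished*. Locality gives $f(x)=f(h_j)$. Under Lemma 4 the earlier clusters can be scaled up without changing this value, until they too are multiples of the distinguished piece. By admissibility, $f(x)$ is therefore an integer multiple of that piece.

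We arrange that the copy for the distinguished piece returns $f(x)$ and all other copies return $0$. The sum of the copies is then exactly $f(x)$. If there is no deciding cluster, every copy returns $0$, which is also correct.

**Tests with unit $\lambda$.** Let $\lambda\ne0$ be a piece. For any $w\in\mathbb F$, the value $\operatorname{Mask}(\lambda,2^P(w\ominus\lambda))$ is the bit $[w=\lambda]$. For an integer $E\ge0$, we can thus compute the bit
$$\nu_E(z)=[\lambda\oplus2^Ez\ne\lambda]\ \wedge\ [\lambda\ominus2^Ez\ne\lambda].$$
It is true if $|z|\ge2^{-E}|\lambda|$. By (A2), it is false if $|z|<2^{-E-P-N}|\lambda|$. In between it may take either value, but it is always a valid bit.

**Visible entries.** Call $x_i$ *visible* if $\nu_{nG}(x_i)$ is true. Let $x'$ be $x$ with the other entries replaced by zero.

Every entry in the cluster of $\lambda$, or in an earlier cluster, has magnitude at least $2^{-nG}|\lambda|$ and is visible. So $x$ and $x'$ have the same clusters up to and including that of $\lambda$. Consequently $\lambda$ is distinguished for $x$ exactly when it is distinguished for $x'$, and in that case $f(x)=f(x')$.

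A nonzero piece of a visible entry has magnitude at least $2^{-E}|\lambda|$, where $E=nG+2P+N$. Hence $\nu_E$ correctly decides whether a query on visible entries vanishes. The circuit treats the invisible entries as zero, ignores the queries that involve them, and obtains a model of $x'$ by Lemma 12.

**Output.** The circuit evaluates $f$ on the prefixes of the model. By Lemma 4, this identifies the deciding cluster $j$ of $x'$ and tells whether $\lambda$ is distinguished. If it is, the circuit outputs the integer
$$\frac{f(\tilde h_j)}{\lambda/\lambda_j}=\frac{f(x)}{\lambda}.$$
Otherwise it outputs $0$.

Write this integer as its positive part minus its negative part. The bits already lie in $\{0,\lambda\}$, so Horner's rule and one subtraction produce the required value exactly.

If $\lambda=0$, all bits of the copy are zero because $\operatorname{Mask}(0,z)=0$, and the copy returns $0$. Each copy has length polynomial in $C_G(f)+N$. This completes the proof of Theorem 9. ∎

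### 5.5 Consequences

**Corollary 13 (Hierarchy of Rounding Modes).** For $P\ge3$ and unbounded exponents, the classes of computable functions satisfy
$$\mathrm{FR}\ \subsetneq\ \mathrm{RNE}=\mathrm{RNA}=\mathrm{SR}_N\ \subsetneq\ \mathrm{RZ}=\mathrm{RO}\ \subsetneq\ \mathrm{RU}=\mathrm{RD}.$$
Here $\mathrm{SR}_N$ is any of the three stochastic modes, for any $N\ge1$. An addition in a deterministic mode can be emulated exactly by $(P+N)^{O(1)}$ operations in any mode of the same or a larger class. It cannot be emulated in a mode of a smaller class.

*Proof.* The equalities and inclusions follow from Theorems 8 and 9 and Lemma 4. For strictness, round-to-nearest addition is not on the list of Theorem 8. Addition under RZ or RO is not local, as the inputs $(1,-2^{-k})$ show. Addition under RU or RD is not odd.

For the cost, apply the last statement of Theorem 9 with $T=1$, and then its upper bound. ∎

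The conditions are easy to check for specific functions. The following examples assume $P\ge3$ and unbounded exponents.

- **Sorting by magnitude.** With ties resolved by position, each output is admissible, odd, and $1$-local. So polynomially many round-to-nearest additions sort by magnitude.
- **The median of three.** This function is admissible, odd, and $1$-tame. It is not local: it vanishes on $(2^k,0,0)$ but differs on $(\pm2^k,1,2)$. So RZ computes it and RNE does not.
- **The sum $\mathrm{RNE}(a+b+c)$.** The inputs $(1,2^{-P},2^{-k})$ show that it is not local. This recovers the impossibility theorem of [8].
- **The remainder `fmod`.** It is not tame, since $2^k\bmod3$ alternates between $1$ and $2$. So no mode computes it. In a signed saturating format, with $\operatorname{fmod}(a,0)=0$, Theorem 7 shows that every mode does.

## 6 Related Work

Branch-free addition programs were studied as a model by Kornerup et al. [8], who proved the minimality of `2Sum` and the impossibility result quoted above. Our proof that locality is necessary develops their observation that a sufficiently small input is absorbed. To our knowledge, the converse and the classifications for the other modes are new.

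Boldo, Graillat, and Muller [1] analyzed `2Sum` and `FastTwoSum` under faithful rounding. Park, Lim, and Nagarakatte [12] gave more general conditions for `FastTwoSum` to be error-free, including under round-to-odd. OddDot [11] synthesizes round-to-nearest addition in a round-to-odd setting whose primitives also include multiplication, fused multiply-add, predecessor, and successor. These works give short algorithms for particular tasks. The observation of Chang et al. [2] that saturation can strengthen such an algorithm prompted Section 4.

The closest completeness result is due to Hwang et al. [7]. They show that straight-line programs with floating-point addition and multiplication are computationally complete under round-to-nearest. Murphy [10] also builds general computation from rounded linear operations. Theorem 6 needs no multiplication and holds under arbitrary faithful rounding.

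Theorem 7 is in the tradition of McNaughton's description of the functions generated by clamped real addition [9]. Deriving completeness from a definable conditional is a standard idea from Pixley's work on the discriminator [13]. Section 5.4 treats a case in which no such conditional exists.

## 7 Conclusion

With saturation and constants, addition is complete in every P3109 format and every rounding mode. Without constants, in signed formats, only divisibility and sign symmetry restrict it. For programs that are independent of the exponent width, and for $P\ge3$, the modes fall into four classes, each with an explicit description.

The proofs have not been mechanized, and the programs are not optimized for practical use. Theorem 9 does not cover $P\le2$. Its programs also grow with $P$, so it leaves open which functions have a single program for all precisions, as the error of round-to-nearest addition does.
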